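# Learning Fair Division with Low-Rank Values

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner divides $T$ arriving items of $m$ types among $n$ agents and observes only the noisy utility of each recipient. We study the factorized model, in which the unknown matrix of mean values has rank at most $r$ and no features are given. Our algorithm attains a fraction $1-\tilde O(r^{5/2}\sqrt{(n+m)/T})$ of the optimal Nash social welfare. Up to logarithms, this dependence on $n$, $m$ and $T$ is optimal already at rank two. The values must lie in a fixed positive interval, but no incoherence, conditioning or gap assumption is needed. The same upper bound holds for every concave, monotone and homogeneous welfare function, including egalitarian welfare. The main tool is a matrix completion theorem for arbitrary bipartite graphs that uses few queries at every row and every column. The result is statistical: the algorithm does not run in polynomial time.

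## 1 Introduction

A planner who hands out items as they arrive often does not know what they are worth to the recipients. Yamada et al. (2024) modeled this as a bandit problem whose objective is Nash social welfare (NSW). They proved a regret bound of $\tilde O(\mathrm{poly}(n,m)\sqrt T)$ and named factorized models as a direction for further work. Such structure is essential in large markets, because a planner who learns the values separately needs $nm$ items just to see each agent-type pair once.

**Example 1** (Task platforms). Thousands of workers share thousands of kinds of task. A few unobserved skills determine how well a task suits a worker, and no worker will ever try most kinds.

**Example 2** (Donations). A national charity distributes many products to many local sites. Each site serves an unknown mixture of a few populations, and the charity wants even the worst-served site to do well.

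We show that a number of items nearly linear in $n+m$ suffices when the rank is small. Our algorithm, Low-Rank Division (LRD), has regret
$$\mathrm{OPT}\cdot\tilde O\big(r^{5/2}\sqrt{(n+m)T}\big),$$
where $\mathrm{OPT}$ is the optimal welfare per item. Together with a lower bound, this determines the minimax NSW regret for equal weights and every fixed $r\ge2$: it is $\tilde\Theta(\sqrt{(n+m)T}/n)$.

There are three obstacles. First, only pairs that are nearly tight at equilibrium prices can be measured accurately, and these pairs may form a very irregular graph. Second, a low-rank fit is accurate on most edges of that graph, whereas the optimal allocation may use exactly the few edges on which the fit fails. Third, fairness limits how many items any one agent may receive for the sake of learning. The planner therefore cannot repair the fit by measuring a whole row.

We address the first two obstacles, under the restriction imposed by the third, with a procedure that makes few queries at each vertex. It sets aside a small fraction of the edges and certifies the fit on all the others, outside a few columns. We then show that, after an expander decomposition, any such set of queries can be embedded in a nearly optimal allocation.

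We now turn to the rest of the literature. Gao et al. (2021) treat online NSW with observed values. Procaccia et al. (2024) and Schiffer and Zhang (2025) learn unstructured values under fairness constraints, and Verma et al. (2024) handle many item types through observed features. General methods for concave rewards (Agrawal et al., 2016; Do et al., 2023) pay the number of actions times the complexity of the policy or model class. Here that leaves at least $nm$ under the square root.

Work on hidden low rank has concentrated on the sum of rewards. Lee et al. (2023) obtain $\tilde O(\sqrt{r^3(n+m)T})$ when there are only $r$ distinct types; see also Lu and Zhang (2026). Jedra et al. (2024) obtain $\tilde O(r^{5/4}(n+m)^{3/4}\sqrt T)$ for incoherent, well-conditioned matrices. Tang et al. (2026) study completion from observed matchings. The sum of rewards is a special case of our theorem, but it does not present the third obstacle. That obstacle also rules out adaptive completion methods that read entire rows or columns (Krishnamurthy and Singh, 2013).

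Our proofs borrow several ideas. Fingerprints and containers go back to Kleitman and Winston (1982). We use barycentric and volumetric spanners (Awerbuch and Kleinberg, 2008; Hazan and Karnin, 2016; Bhaskara et al., 2023), Occam's razor (Blumer et al., 1987), and expander decomposition (Kannan et al., 2004). The induction over epochs follows Agarwal et al. (2014). Repeated measurement at several accuracies appears in Lee et al. (2023), and we combine the accuracies in the manner of Lepski (1991).

## 2 Problem setup

Appendix A collects the notation. There are $n$ agents and $m$ types, and we put $D=n+m$. In each of $T$ rounds, a type $j$ is drawn independently from an unknown distribution $s$. The planner sees $j$ and gives the item to an agent $i$. It then observes that agent's utility, an independent draw from a distribution on $[0,1]$ with mean $v_{ij}$. The vector of cumulative utilities is $U(T)$.

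The matrix $V=(v_{ij})$ has rank at most $r$. As in Yamada et al. (2024), its entries are bounded away from zero: $v_{ij}\in[l,1]$. The planner knows $r$, $l$ and $T$. Constants may depend on $l$, and $\tilde O$ also hides powers of $\log(DT)$. The letter $C$ denotes sufficiently large constants.

A *welfare function* is a nonzero continuous function $f:\mathbb R_+^n\to\mathbb R_+$ that is concave, nondecreasing and positively homogeneous of degree one. The main example is NSW, $f(u)=\prod_i u_i^{B_i}$, with positive weights summing to one. Others are $\min_i u_i$, all power means with exponent at most one, and generalized Gini welfare.

A *policy* $\pi$ gives type $j$ to agent $i$ with probability $\pi_{ij}$. Define
$$u_i(\pi)=\sum_j s_jv_{ij}\pi_{ij},\qquad \mathrm{OPT}=\max_\pi f(u(\pi)),\qquad \mathrm{Regret}(T)=T\cdot\mathrm{OPT}-f(U(T)).$$
For NSW, $\mathrm{OPT}$ is the value of the Eisenberg–Gale program, and this is the regret of Yamada et al. With equal weights, $l/n\le\mathrm{OPT}\le1/n$.

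## 3 Matrix Completion for Our Setting

This section describes the subroutine Certify. Its input is a bipartite graph $H$ with at most $D_0$ vertices, called rows and columns, and maximum degree at most $d\le D_0$. An unknown matrix $V$ on these rows and columns has rank at most $r$ and entries in $[0,1]$. Reading an edge $e$ returns $Y_e$, where $Y$ is an arbitrary fixed array with $|Y_e-V_e|\le\eta\le1$.

Given $p\in(0,1]$ and a large integer $\Lambda$, set
$$Q=\frac{Cr^3\Lambda^4}{p},\quad \lambda=\frac Qd,\quad h=640r\Lambda,\quad \kappa=2^{15}r^2\Lambda,\quad k=\Big\lceil\frac{\kappa D_0}{d}\Big\rceil,\quad \theta=\frac{64rd}{\kappa}.$$
If $\lambda\ge1$, Certify reads every edge, returns $Y$, and sets nothing aside. Otherwise, a *sample* reads each edge independently with probability $\lambda$.

Let $\mathbb G$ be the set of multiples of $1/\lceil2r/\eta\rceil$ in $[-1,1]$. Let $\mathcal V$ be the set of matrices whose row and column factors lie in $\mathbb G^r$. For a finite family $(x_t)$ in $\mathbb R^{2r}$, define
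$$\mathrm{hull}(x_t)=\Big\{\sum_t\gamma_tx_t:\ \sum_t|\gamma_t|\le2\sqrt r\Big\}.$$
The empty family has hull $\{0\}$. A *spanner* of a family is a subfamily of at most $4r$ vectors whose hull contains the whole family. One always exists (Lemma 2), and we choose it by a fixed rule.

A *fingerprint* $\varphi$ is a sequence $(i_1,c_1),\dots,(i_k,c_k)$ of rows $i_t$ and vectors $c_t\in\mathbb G^{2r}$. Column $j$ *uses* the first $\kappa$ indices $t$ with $(i_t,j)\in H$, or all such indices if there are fewer. Put
$$K_j=\mathrm{hull}(c_t:\ j\text{ uses }t),\qquad X_i(a)=\{j:\ (i,j)\in H,\ a\notin K_j\}.$$
Let $S_i$ be a spanner of $\{a\in\mathbb G^{2r}:|X_i(a)|\le\theta\}$. The *container* of $\varphi$ is
$$\mathcal C(\varphi)=\{(i,j):\ j\in X_i(a)\text{ for some }a\in S_i\}.$$
It depends only on $\varphi$ and $H$, and it has at most $4r\theta$ edges in each row.

**Algorithm 1: Certify**

1. Take a sample. Choose $\hat V\in\mathcal V$ that is within $2\eta$ of $Y$ on every sampled edge. Call an edge $e$ *bad* if $|Y_e-\hat V_e|>2\eta$, and an *alarm* if $|Y_e-\hat V_e|>(16r+2)\eta$.
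2. Take a second sample. Delete from $H$ every vertex with more than $h$ sampled bad edges, and let $\mathcal C$ be the set of deleted edges. From now on, $H$ is the remaining graph.
3. Take a third sample. Its alarms form the *pool* $P$.
4. While $|P|>k\Lambda$, do the following.
   - (a) For each column $j$, let $N_j=\{e\in P:(\mathrm{row}(e),j)\in H\}$. For each column that meets $P$, let $\tau_j=\min(k/|P|,\ \kappa/|N_j|)$. For other columns let $\tau_j=0$.
   - (b) Let $P'=\{e\in P:\sum_{j:\,e\in N_j}\tau_j\le8\kappa\}$.
   - (c) For each $j$ and each $e\in N_j\cap P'$, read $(\mathrm{row}(e),j)$ independently with probability $\Lambda\tau_j$. *Mark* $j$ if at least $\Lambda/16$ of these trials read a bad edge.
   - (d) Choose $\varphi$ to maximize the number of pool edges that lie in $\mathcal C(\varphi)$ or in a marked column. Remove those edges from $P$, and add $\mathcal C(\varphi)$ to $\mathcal C$.
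5. Return $\hat V$ and the set-aside edges $\mathcal C$.

Each sample, and each execution of step 4(c), is one *batch* of queries.

## 4 Proposed Method

Rescale $f$ so that $\max\{f(u):\|u\|_1=1\}=1$. Define
$$\mathcal M_0=\{\beta\ge0:\ \langle\beta,u\rangle\ge f(u)\text{ for all }u\ge0\},\qquad \mathcal M=\mathcal M_0\cap[l/2,\,2/l]^n,$$
and let $F(u)=\min_{\beta\in\mathcal M}\langle\beta,u\rangle$. The set $\mathcal M$ contains the all-ones vector. The function $F$ is concave, homogeneous and $(2/l)$-Lipschitz in $\ell_1$. LRD learns with this surrogate and repairs the difference from $f$ at the end.

A *model* is a matrix $W\in[l,1]^{n\times m}$ together with a distribution $q$ on types. A *flow* is an array $x\ge0$ with $\sum_ix_{ij}=q_j$, and a *partial flow* has $\sum_ix_{ij}\le q_j$. We write $x(A)=\sum_{e\in A}x_e$. To play a flow is to use the policy $x_{ij}/q_j$, with uniform allocation when $q_j=0$. A policy $\pi$ has the flow $q\pi=(q_j\pi_{ij})$.

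The estimated welfare and estimated loss of a flow are
$$\hat F(x)=F\Big(\big(\textstyle\sum_jW_{ij}x_{ij}\big)_i\Big),\qquad R(x)=\max_{x'}\hat F(x')-\hat F(x).$$
For a partial flow $z$, let $R(z)$ be the minimum of $R(x)$ over flows $x\ge z$. The prices, gaps and dual objective are
$$\rho_j(\beta)=\max_i\beta_iW_{ij},\qquad g_{ij}(\beta)=\rho_j(\beta)-\beta_iW_{ij},\qquad \Phi(\beta)=\sum_jq_j\rho_j(\beta).$$
Let $\hat\beta$ minimize $\Phi$ over $\mathcal M$. From now on, $\Lambda=\lceil C\log T\rceil$.

### 4.1 Scan

Scan estimates $V$ to accuracy $\omega$ while playing only flows of estimated loss $O(\varepsilon)$. It may neglect types of total mass about $p$.

**Algorithm 2: Scan**$(W,q,\varepsilon,p,\omega)$

1. Let $\Delta=\varepsilon/p$ and $G=\{(i,j):q_j\ge p/D,\ g_{ij}(\hat\beta)\le\Delta\}$. Initialize all estimates to $1$. Repeat steps 2–6 until $G$ is empty, and then return the estimates.
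2. *Regularize.* Let $\alpha_d$ be the $q$-mass of the types with at least $d$ pairs in $G$. Choose $d\ge1$ to maximize $d\alpha_d$, and put $\alpha=\alpha_d$. Let $H\subseteq G$ consist of exactly $d$ pairs for each such type. If $\alpha<p$, delete $H$ from $G$ and begin the next iteration.
3. *Saturate.* For these types let $m_j=\lceil q_jD/\alpha\rceil$, and let $y_{ij}=m_jp/(2Dd)$ on $H$. Choose a flow $x^H$ maximizing $\hat F(x)+\Delta\sum_{e\in H}\min(x_e,y_e)$. Delete from $G$ and $H$ every pair with $x^H_e<y_e$, and set $y$ to zero off the remaining $H$.
4. *Split.* Create $m_j$ columns for type $j$, and $m_j$ copies of each $(i,j)\in H$, one at each column. Divide the copies belonging to agent $i$ into as few groups of size at most $d$ as possible. Each group is a row.
5. *Cut.* Let $\chi=d/(40\log_2(5D))$, and start with all vertices in one piece. While some piece has a subset $S$ with at most half its vertices and fewer than $\chi|S|$ edges to the rest of the piece, cut those edges and split the piece.
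6. *Certify.* Run Certify on the uncut edges with $D_0=5D$, $\eta=\omega/(20r)$, and $p/20$ in place of $p$. A pair of $H$ is *resolved* if at least half its copies are neither cut nor set aside. Estimate each resolved pair by the median over those copies, and delete it from $G$.

Since $\sum_jm_j\le2D$, step 4 creates at most $2D$ columns and $3D$ rows. All degrees are at most $d$. Repeating rows and columns of $V$ does not increase its rank.

The queries are answered as follows. Let $\ell=\lceil\Lambda/\eta^2\rceil$. For every copy of $(i,j)$, the answer is the mean of the first $\ell$ utilities observed for $(i,j)$ during the call to Certify. For a batch, set
$$L=\Big\lceil\frac{64\,\ell QDd}{l^3\chi p}\Big\rceil,\qquad z_{ij}=\frac{4\ell}{L}\cdot\#\{\text{copies of }(i,j)\text{ in the batch}\}.\tag{1}$$
Then play a flow $x\ge z$ with $R(x)=R(z)$ for $L$ rounds.

### 4.2 LRD

Let $\Gamma=C\log^3T$ and $L_\varepsilon=\lceil C\Gamma\Lambda D/\varepsilon^2\rceil$. Let $\xi=r^{5/2}\sqrt{DT}\,\Lambda^{C}$, where the exponent is an absolute constant. Put $T_2=\lceil(8\xi+n\Lambda)/l\rceil+n$ and $T_1=T-T_2$.

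**Algorithm 3: LRD**

1. Set $\varepsilon=8/l$ and $W\equiv1$. Allocate uniformly for $L_\varepsilon$ rounds, and let $q$ be the observed type frequencies.
2. Repeat the following epoch, stopping as soon as $T_1$ rounds have elapsed in total.
   - (a) Let $\omega_a=2^a\varepsilon/\Gamma$, and let $\bar a$ be the first index with $\omega_{\bar a}\ge1$. For $a=0,\dots,\bar a$, compute $\hat V^a=\mathrm{Scan}(W,q,\varepsilon,2^{-a},\omega_a)$.
   - (b) For each pair $e$, intersect $[l,1]$ with the intervals $[\hat V^a_e-\omega_a,\hat V^a_e+\omega_a]$ in the order $a=\bar a,\bar a-1,\dots,0$, for as long as the result stays nonempty. Let $W'_e$ be a point of the result.
   - (c) Play a maximizer of $\hat F$ for $L_{\varepsilon/2}$ rounds, and let $q'$ be the type frequencies in those rounds. Replace $(W,q,\varepsilon)$ by $(W',q',\varepsilon/2)$.
3. Choose $w\ge0$ with $\|w\|_1\le4\xi$ to maximize $f(U(T_1)+w)$. Give each agent $i$ in turn the next $\lceil(2w_i+\Lambda)/l\rceil$ items. Allocate any remaining items arbitrarily.

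If $T_1\le0$, or if some step cannot be carried out, LRD allocates arbitrarily from then on.

## 5 Analysis

We first give the lower bound, then the guarantees of the subroutines, and finally the upper bound. Complete proofs are in Appendices B–D.

### 5.1 Regret lower bound

**Theorem 1** (Regret lower bound). *Let $n$ and $m$ be even, $T\ge64(n+m)$, and $s$ uniform. Let $f$ be NSW with equal weights, or any welfare function between it and $\min_iu_i$. For every algorithm there is $V\in[1/4,3/4]^{n\times m}$ of rank at most two such that, with Bernoulli utilities,*
$$\mathbb E[\mathrm{Regret}(T)]=\mathrm{OPT}\cdot\Omega\big(\sqrt{(n+m)T}\big).$$

*Proof sketch.* Take $v_{ij}=1/2+\Delta a_ib_j$, with hidden signs on the larger side of the market. The planner must either pay to learn most of these signs or starve a constant fraction of the agents.

### 5.2 Guarantees of Certify and Scan

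**Theorem 2** (Completion with few queries per vertex). *Let $\Lambda\ge C\log(2rD_0/(\eta\delta))$. With probability at least $1-\delta$, the following hold for Certify.*

1. *It uses at most $\Lambda+3$ batches, each with at most $2Q$ edges at any vertex.*
2. *It sets aside at most $D_0d/40$ edges.*
3. *The edges $e\notin\mathcal C$ with $|\hat V_e-V_e|>20r\eta$ meet at most $pD_0$ columns.*

*Proof sketch.* Consider an alarm in column $j$. If $j$ has many bad edges to rows of the pool, a small random set of pool rows has a bad edge to $j$. Few columns can be reached in this way, because each row has few bad edges. Otherwise, the factors of a few random pool rows are likely to form a fingerprint whose container holds the alarm. Both explanations have descriptions of length $\tilde O(r^3D_0/d)$, so they extend from the pool to almost all alarms.

**Lemma 1** (Guarantee of Scan). *Let $p\in[1/T,1]$ and $\omega\in[1/T,2]$, with $T\ge D$ sufficiently large. Suppose that $q_j\le2s_j$ whenever $q_j\ge p/D$. With probability at least $1-T^{-2}$, Scan lasts $\tilde O(r^5D/(p\omega)^2)$ rounds, plays only flows with $R\le6\varepsilon/l^3$, and returns $\hat V$ such that every flow $x$ satisfies*
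$$x\big(\{e:|\hat V_e-v_e|>\omega\}\big)\le O(\log^2T)\cdot\frac{\varepsilon+R(x)}{\Delta}.$$

### 5.3 Regret upper bound of LRD

**Theorem 3** (Regret upper bound). *For every welfare function $f$, every $s$, and every $V\in[l,1]^{n\times m}$ of rank at most $r$, LRD satisfies*
$$\mathrm{Regret}(T)\le\mathrm{OPT}\cdot\tilde O\big(r^{5/2}\sqrt{(n+m)T}\big)$$
*with probability at least $1-1/T$, and hence in expectation. The hidden factor does not depend on $f$.*

*Proof sketch.* By Lemma 1, the error of the new model on any policy is a small fraction of $\varepsilon$ plus that policy's loss. Thus $\varepsilon$ can be halved every $\tilde O(r^5D/\varepsilon^2)$ rounds. This bounds the regret for $F$. Duality then shows that a small final supplement gives the same bound for $f$.

### 5.4 Discussion on the rate of regret

Theorems 1 and 3 match up to $r^{5/2}$ and logarithms. In particular, $\tilde O(r^5(n+m)/\varepsilon^2)$ items suffice to reach a fraction $1-\varepsilon$ of the optimal welfare. For the egalitarian objective, this guarantee holds for every individual agent. When $n=m$ and $r,\varepsilon$ are constant, it is reached after only polylogarithmically many items per agent on average.

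The crucial quantity in Theorem 2 is the description length $\tilde O(r^3D_0/d)$. A sample sees each edge with probability $Q/d$. Counting all rank-$r$ matrices therefore leaves about $rD_0d/Q$ errors, which may be enough to corrupt every column. The shorter description cancels the factor $d$.

## 6 Conclusion

For fixed rank, fair division can be learned at the rate suggested by the number of parameters, for a broad class of welfare functions and without spectral assumptions. Three questions remain. We have not shown that the exponent of $r$ is optimal. Steps 1 and 4(d) of Certify use exhaustive search, so we make no claim of computational efficiency and report no simulations. Finally, our argument needs values bounded away from zero, and it would be useful to assume this only of each agent's average value.

## References

- A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, and R. Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. *ICML*, 2014.
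- S. Agrawal, N. Devanur, and L. Li. An efficient algorithm for contextual bandits with knapsacks, and an extension to concave objectives. *COLT*, 2016.
- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
- A. Bhaskara, S. Mahabadi, and A. Vakilian. Tight bounds for volumetric spanners and applications. *NeurIPS*, 2023.
- A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Occam's razor. *Information Processing Letters*, 1987.
- V. Do, E. Dohmatob, M. Pirotta, A. Lazaric, and N. Usunier. Contextual bandits with concave rewards, and an application to fair ranking. *ICLR*, 2023.
- Y. Gao, A. Peysakhovich, and C. Kroer. Online market equilibrium with application to fair division. *NeurIPS*, 2021.
- E. Hazan and Z. Karnin. Volumetric spanners: An efficient exploration basis for learning. *JMLR*, 2016.
- Y. Jedra, W. Réveillard, S. Stojanovic, and A. Proutiere. Low-rank bandits via tight two-to-infinity singular subspace recovery. *ICML*, 2024.
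- R. Kannan, S. Vempala, and A. Vetta. On clusterings: Good, bad and spectral. *JACM*, 2004.
- D. Kleitman and K. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 1982.
- A. Krishnamurthy and A. Singh. Low-rank matrix and tensor completion via adaptive sampling. arXiv:1304.4672, 2013.
- C.-W. Lee, Q. Liu, Y. Abbasi-Yadkori, C. Jin, T. Lattimore, and C. Szepesvári. Context-lumpable stochastic bandits. *NeurIPS*, 2023.
- O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 1991.
- C. Lu and Z. Zhang. Optimal online regret for context-lumpable bandits. arXiv:2610.18258, 2026.
- A. Procaccia, B. Schiffer, and S. Zhang. Honor among bandits: No-regret learning for online fair division. *NeurIPS*, 2024.
- B. Schiffer and S. Zhang. Improved regret bounds for online fair division with bandit learning. *AAAI*, 2025.
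- Z. Tang, W. Chen, and K. Xu. Match made with matrix completion: Efficient learning under matching interference. arXiv:2601.06982, 2026.
- A. Verma, I. Saha, M. Yokoo, and B. K. H. Low. Keep everyone happy: Online fair division of numerous items with few copies. arXiv:2408.12845, 2024.
- H. Yamada, J. Komiyama, K. Abe, and A. Iwasaki. Learning fair division from bandit feedback. *AISTATS*, 2024.

## A Notation table

| Symbol | Meaning |
|---|---|
| $D$ | $n+m$ |
| $(V,s)$, $(W,q)$ | true and estimated values and type distribution |
| $f$, $F$, $\hat F$ | welfare, its Lipschitz surrogate, and the estimated surrogate |
| $R(x)$ | estimated loss of a flow or partial flow |
| $\rho_j$, $g_{ij}$, $\Phi$ | prices, gaps and dual objective |
| $\varepsilon$, $\omega$, $p$ | allowed loss, target accuracy and neglected mass |
| $Q$, $\lambda$ | query budget per vertex and sampling probability |
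| $\varphi$, $\mathcal C(\varphi)$ | fingerprint and container |

## B Proof of Theorem 1

Let $K=\max(n,m)/2$, $h=\lfloor T/(8K)\rfloor$ and $\Delta=1/(12\sqrt h)$. Group the agents into couples, and likewise the types. Assign signs $a_i,b_j\in\{\pm1\}$ that are opposite within each couple. On the smaller side, fix the signs. On the larger side (the types if $m=n$), orient the $K$ couples independently and uniformly. Put $v_{ij}=1/2+\Delta a_ib_j$.

Matching equal signs gives every agent $(1/2+\Delta)/n$ per round, and this is $\mathrm{OPT}$ for every $f$ in the statement. It therefore suffices to treat NSW.

Each round belongs to the hidden couple that contains its type or its recipient. A round is *early* if it is among the first $h$ rounds of that couple. It is a *mistake* if $a_ib_j=-1$.

Fix one hidden couple and the orientations of the others. Let $Z\le h$ count its early rounds, and let $M_\pm$ count those that would be mistakes under orientation $\pm$. Then $M_++M_-=Z$. Stop the history at the couple's $h$-th round or at $T$. The two laws of this history have KL divergence at most $16h\Delta^2=1/9$, so their total variation distance is at most $1/4$. Hence
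$$\mathbb E_+M_+\ge\mathbb E_-M_+-h/4,\qquad \mathbb E_-M_-\ge\mathbb E_+M_--h/4.$$
Averaged over its orientation, the couple's expected number of mistakes is thus at least $\mathbb EZ/2-h/8$.

Let $\phi$ be the fraction of hidden couples with fewer than $h$ rounds. Suppose that $\mathbb E\phi\le1/2$. This always holds when the hidden side is the types, by a Chernoff bound. Then at least $Kh/8$ mistakes are expected, each costing $2\Delta$ in total utility. By the AM–GM inequality, the expected regret is at least $\Delta Kh/(4n)=\Omega(\sqrt{KT}/n)$.

Otherwise the hidden side is the agents and $\mathbb E\phi>1/2$. Let $t_i=U_i(T)/(T\cdot\mathrm{OPT})$, with mean $\bar t$. A couple with fewer than $h$ rounds has $t_i+t_{i'}\le1/2$. Double these entries and apply AM–GM to get
$$\prod_it_i^{1/n}\le2^{-\phi}(\bar t+\phi/4)\le\max(\bar t,1)-\phi/4.$$
The total observation noise has variance at most $T/4$, so $\mathbb E(\bar t-1)_+\le T^{-1/2}\le1/16$. The expected regret is therefore at least $T\cdot\mathrm{OPT}/16$.

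In both cases, some choice of orientations gives the claimed bound. ∎

## C Proofs on Certify

### C.1 A lemma on spanners

**Lemma 2.** *Every finite family in $\mathbb R^{2r}$ has a spanner. Consequently, if $x_0,\dots,x_z$ are i.i.d., then $\Pr[x_0\notin\mathrm{hull}(x_1,\dots,x_z)]\le4r/(z+1)$.*

*Proof.* Work in the span of the family. Choose $4r$ members $x_t$, with repetition allowed, to maximize the determinant of $A=\sum_tx_tx_t^\top$. Let $x$ be any member, and put $A'=A+xx^\top$.

The $4r+1$ numbers $y^\top A'^{-1}y$, for $y=x,x_1,\dots,x_{4r}$, sum to at most $2r$. Removing $y$ multiplies $\det A'$ by $1-y^\top A'^{-1}y$. By maximality, $x$ has the smallest of these numbers, so $x^\top A'^{-1}x\le1/2$. Equivalently, $x^\top A^{-1}x\le1$.

Now $x=\sum_t\gamma_tx_t$ with $\gamma_t=x_t^\top A^{-1}x$. Since $\|\gamma\|_2^2=x^\top A^{-1}x\le1$, we have $\|\gamma\|_1\le2\sqrt r$.

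For the second claim, only the members of a spanner can lie outside the hull of the other members. The bound follows by symmetry. ∎

### C.2 Proof of Theorem 2

We may assume $\lambda<1$. Below we invoke $O(D_0\Lambda)$ Chernoff or union bounds, each failing with probability $e^{-\Omega(\Lambda)}$. We assume that all of them hold.

**The fit.** Choose a basis of the row space of $V$ from among its rows, with maximum volume. By Cramer's rule, every row has coefficients in $[-1,1]$ in this basis. Thus $V$ has factors in $[-1,1]^r$. Rounding them gives $V^\circ\in\mathcal V$ within $\eta$ of $V$, so step 1 is feasible.

We have $\log|\mathcal V|\le rD_0\Lambda$, and a sample misses a fixed set of $N$ edges with probability at most $e^{-\lambda N}$. A union bound shows that $\hat V$ has at most $2rD_0\Lambda/\lambda$ bad edges.

Write $V^\circ_{ij}-\hat V_{ij}=\langle a_i,b_j\rangle$ with $a_i,b_j\in\mathbb G^{2r}$. Since $V^\circ$ is within $2\eta$ of $Y$,
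$$|\langle a_i,b_j\rangle|\le4\eta\ \text{ on edges that are not bad},\qquad |\langle a_i,b_j\rangle|>16r\eta\ \text{ on alarms}.\tag{2}$$
Every alarm is bad, and every edge with $|\hat V_e-V_e|>20r\eta$ is an alarm.

**The deleted vertices.** The second sample contains at most $4rD_0\Lambda$ bad edges. Step 2 therefore deletes at most $8rD_0\Lambda/h=D_0/80$ vertices, and at most $D_0d/80$ edges. Every remaining vertex has at most $2h/\lambda$ bad edges, and hence at most $4h$ edges in the initial pool $P_0$.

**The marks.** Fix an iteration of step 4. Note that $\Lambda\tau_j\le\Lambda k/|P|<1$. Let $\mu_j$ count the $e\in N_j\cap P'$ for which $(\mathrm{row}(e),j)$ is bad. The number of trials at $j$ that read a bad edge has mean $\Lambda\tau_j\mu_j$. Hence
$$j\text{ marked}\ \Rightarrow\ \tau_j\mu_j\ge1/32,\qquad j\text{ unmarked}\ \Rightarrow\ \tau_j\mu_j\le1/8.\tag{3}$$

**Lemma 3.** *If (3) holds, step 4(d) removes at least half the pool.*

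*Proof.* Draw $e_0,e_1,\dots,e_k$ independently and uniformly from $P$. Let $i_t=\mathrm{row}(e_t)$. Let $c_t=a_{i_t}$ if $e_t\in P'$, and $c_t=0$ otherwise. The indices $1,\dots,k$ define a random fingerprint $\varphi$. Write $e_0=(i_0,j_0)$. We bound the probabilities of three events.

*(i) $e_0\notin P'$.* At most $|P|$ columns have $\tau_j>0$, so
$$\sum_{e\in P}\ \sum_{j:\,e\in N_j}\tau_j=\sum_j\tau_j|N_j|\le\kappa|P|.$$
By Markov's inequality, (i) has probability at most $1/8$.

*(ii) $|X_{i_0}(c_0)|>\theta$.* Fix a column $j$ with $\nu_j=|N_j|/|P|>0$. Let $Z\sim\mathrm{Bin}(k,\nu_j)$ count the $t\ge1$ with $e_t\in N_j$. Condition on the set of these indices and on $e_0\in N_j$. Then $c_0$ and the $\min(Z,\kappa)$ vectors used by $j$ are i.i.d. Lemma 2 and the bound $\mathbb E[1/(Z+1)]\le1/(k\nu_j)$ give
$$\Pr[j\in X_{i_0}(c_0)]\le\nu_j\,\mathbb E\frac{4r}{\min(Z,\kappa)+1}\le4r\Big(\frac{\nu_j}{\kappa}+\frac1k\Big).$$
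Since $\sum_j\nu_j\le d$, we obtain $\mathbb E|X_{i_0}(c_0)|\le8rd/\kappa=\theta/8$. So (ii) has probability at most $1/8$.

*(iii) Column $j_0$ is unmarked and uses an index $t$ for which $e_t\in P'$ and $(i_t,j_0)$ is bad.* Given $e_0$, the expected number of such indices is at most
$$\min(k\nu_{j_0},\kappa)\,\frac{\mu_{j_0}}{|N_{j_0}|}=\tau_{j_0}\mu_{j_0}.$$
By (3), event (iii) has probability at most $1/8$.

Suppose that none of the three events occurs and that $j_0$ is unmarked. Then $a_{i_0}=c_0\in\mathrm{hull}(S_{i_0})$. By (2), every vector $c_t$ used by $j_0$ satisfies $|\langle c_t,b_{j_0}\rangle|\le4\eta$. If $e_0\notin\mathcal C(\varphi)$, then $S_{i_0}\subseteq K_{j_0}$, and so
$$|\langle a_{i_0},b_{j_0}\rangle|\le(2\sqrt r)^2\cdot4\eta=16r\eta.$$
This contradicts (2), because $e_0$ is an alarm.

Thus $e_0$ lies in $\mathcal C(\varphi)$ or in a marked column with probability at least $5/8$. Some fixed fingerprint does at least as well. ∎

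**Claims 1 and 2.** Since $|P_0|\le D_0^2$, there are at most $\Lambda$ iterations. Their containers have at most $\Lambda D_0\cdot4r\theta\le D_0d/80$ edges in total, which proves claim 2.

A sample has expected degree at most $Q$. In step 4(c), the expected number of queries is at most $\Lambda\kappa$ at a column and at most $4h\cdot8\kappa\Lambda$ at a row. Both are at most $Q$, so Chernoff bounds give claim 1.

**Claim 3.** For a set $I$ of rows, let $J(I)$ be the set of columns joined to $I$ by a bad edge of $H$.

In any iteration, a marked column has $\mu_j\ge|P|/(32k)$ by (3). If $I$ consists of the rows of $32k\Lambda$ independent uniform pool edges, then $J(I)$ misses this column with probability at most $e^{-\Lambda}$. Hence some such $I$ covers all columns marked in the iteration. The at most $k\Lambda$ pool edges left at the end are bad, so their own rows cover their columns.

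Consequently, there is a set $I$ of at most $33k\Lambda^2$ rows such that $P_0$ is contained in
$$\bigcup_{\varphi\text{ chosen}}\mathcal C(\varphi)\ \cup\ \{(i,j)\in H:\ j\in J(I)\}.\tag{4}$$

Consider all sets of the form (4) with at most $\Lambda$ fingerprints and at most $33k\Lambda^2$ rows. This family is determined before the third sample is drawn, and the logarithm of its size is $O(rk\Lambda^3)$. A member that omits $N$ alarms contains $P_0$ with probability at most $e^{-\lambda N}$. By a union bound, the set (4) omits $O(rk\Lambda^3/\lambda)$ alarms.

Moreover, $|J(I)|\le2h|I|/\lambda=O(rk\Lambda^3/\lambda)$. Since $k/\lambda\le2\kappa D_0/Q$, the alarms outside $\mathcal C$ meet $O(r^3\Lambda^4D_0/Q)$ columns. By the choice of $Q$, this is at most $pD_0$. ∎

## D Proofs on LRD

### D.1 A lemma on multipliers

**Lemma 4.**

*(a) If $\mathcal U\subset\mathbb R^n_+$ is compact and convex and contains a strictly positive vector, then $\max_{\mathcal U}f=\min_{\beta\in\mathcal M_0}\max_{u\in\mathcal U}\langle\beta,u\rangle$.*

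*(b) Every $\beta\in\mathcal M_0$ has $\|\beta\|_\infty\ge1$. Some $\beta^*\in\mathcal M_0\cap[l,1/l]^n$ satisfies $\langle\beta^*,u(\pi)\rangle\le\mathrm{OPT}$ for all $\pi$. Hence $\max_\pi F(u(\pi))=\mathrm{OPT}$.*

*(c) Every partial flow $z$ satisfies $R(z)=\max_{\beta\in\mathcal M}\{\langle z,g(\beta)\rangle-\Phi(\beta)+\Phi(\hat\beta)\}$.*

*Proof.* (a) The inequality "$\le$" is immediate. Let $\mu=\max_{\mathcal U}f>0$, and separate $\mathcal U$ from the convex set $\{f>\mu\}$ by a hyperplane $\langle\beta,\cdot\rangle=c$. That set is upward closed, so $\beta\ge0$. The positive vector in $\mathcal U$ gives $c>0$. After rescaling to $c=\mu$, homogeneity yields $\beta\in\mathcal M_0$.

(b) The first claim and the bound $\mathrm{OPT}\le1$ follow from the normalization of $f$. By (a), some $\beta\in\mathcal M_0$ has $\sum_js_j\max_i\beta_iv_{ij}=\mathrm{OPT}$. Each maximum is at least $l\|\beta\|_\infty\ge l$. Thus $\|\beta\|_\infty\le1/l$, and raising the coordinates below $l$ to $l$ changes none of the maxima. This gives $\beta^*$. Finally, $f\le F\le\langle\beta^*,\cdot\rangle$.

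(c) By the minimax theorem, $\max_{x\ge z}\hat F(x)=\min_{\beta\in\mathcal M}\{\Phi(\beta)-\langle z,g(\beta)\rangle\}$. Subtract this from the same identity for $z=0$. ∎

### D.2 Lemmas on one iteration of Scan

**Lemma 5.** *Let $A$ be the set of pairs deleted in step 3. After that step, $R(y)\le\varepsilon$, and every flow $x$ has $x(A)\le(\varepsilon+R(x))/\Delta$.*

*Proof.* Before the deletion, $y$ has total mass at most $p$, so the bonus term in step 3 lies in $[0,\varepsilon]$. Hence $R(x^H)\le\varepsilon$. After the deletion $y\le x^H$, which gives the first claim.

For the second claim, use $y$ and $H$ from before the deletion. Move from $x^H$ to $(1-t)x^H+tx$ for small $t>0$. By concavity, $\hat F$ changes by at least $-tR(x)$. The term $\min(\cdot,y_e)$ changes by at least $t(x_e-y_e)$ for $e\in A$, and by at least $-ty_e$ for the other pairs. Optimality of $x^H$ gives $0\ge-R(x)+\Delta(x(A)-p)$. ∎

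**Lemma 6.** *Step 5 cuts at most $Dd/8$ edges. If a batch of uncut edges has at most $2Q$ edges at each vertex, then $z$ in (1) is a partial flow with $R(z)\le6\varepsilon/l^3$.*

*Proof.* Charge each cut to its smaller side, at rate $\chi$ per vertex. A vertex is charged at most $\log_2(5D)$ times, which gives the first claim.

Let $\sigma=8\ell Q/L$. Then $\sigma\le l^3\chi p/(8Dd)\le p/(2D)$. Since $\alpha\ge p$ and $q_j\ge p/D$,
$$\sum_iz_{ij}\le m_j\sigma\le\frac12\Big(\frac{q_jp}{\alpha}+\frac pD\Big)\le q_j.$$
So $z$ is a partial flow, and its total mass is at most $2D\sigma\le p$.

Let $\psi$ be any real function on agents and types, and give each row or column the value of its agent or type. In a final piece, let $\bar\psi$ be a median of $\psi$. Integrating the expansion property over the level sets on either side of $\bar\psi$ gives
$$\chi\sum_{v\text{ in the piece}}|\psi_v-\bar\psi|\le\sum_{uv\text{ in the piece}}|\psi_u-\psi_v|.$$
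Every batch edge lies inside a piece. Apply the triangle inequality through $\bar\psi$ and the degree bound of the batch. This yields
$$\sum_{ij}z_{ij}|\psi_j-\psi_i|\le\frac\sigma\chi\sum_{(i,j)\in H}m_j|\psi_j-\psi_i|\le\frac{l^3}4\sum_{ij}y_{ij}|\psi_j-\psi_i|.\tag{5}$$

Fix $\beta\in\mathcal M$, and define $\gamma_{ij}(\beta)=\log\big(\rho_j(\beta)/(\beta_iW_{ij})\big)\ge0$. Both $\rho_j(\beta)$ and $\beta_iW_{ij}$ lie in $[l^2/2,\,2/l]$. Therefore
$$\frac{l^2}2\gamma_{ij}(\beta)\le g_{ij}(\beta)\le\frac2l\gamma_{ij}(\beta).$$
Take $\psi_i=\log(\beta_i/\hat\beta_i)$ and $\psi_j=\log(\rho_j(\beta)/\rho_j(\hat\beta))$. Then $\psi_j-\psi_i=\gamma_{ij}(\beta)-\gamma_{ij}(\hat\beta)$.

On $G$ we have $\gamma_{ij}(\hat\beta)\le2\Delta/l^2$. So $\langle z,\gamma(\hat\beta)\rangle$ and $\langle y,\gamma(\hat\beta)\rangle$ are both at most $2\varepsilon/l^2$. By (5),
$$\langle z,g(\beta)\rangle\le\frac2l\left[\frac{2\varepsilon}{l^2}+\frac{l^3}4\Big(\langle y,\gamma(\beta)\rangle+\frac{2\varepsilon}{l^2}\Big)\right]\le\langle y,g(\beta)\rangle+\frac{5\varepsilon}{l^3}.$$
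This holds for every $\beta\in\mathcal M$. Lemmas 4(c) and 5 now give $R(z)\le R(y)+5\varepsilon/l^3\le6\varepsilon/l^3$. ∎

### D.3 Proof of Lemma 1

**Answering the queries.** At the start of each call to Certify, imagine drawing in advance the first $\ell$ utilities of every pair. Their means form an array $Y$ that is independent of the coins of Certify. By Hoeffding's inequality, $Y$ is within $\eta$ of $V$ except with probability $T^{-3}$. Conditionally on such a $Y$, Theorem 2 applies with $\delta=T^{-3}$.

By Lemma 6, each batch is then played with $R\le6\varepsilon/l^3$. In each of its $L$ rounds, a queried pair occurs with probability $s_jx_{ij}/q_j\ge2\ell/L$. So all queried pairs occur at least $\ell$ times, except with probability $T^{-3}$. We assume these events for all calls and batches. The next paragraph shows that there are only $\tilde O(1)$ of them.

**Duration.** Let $\|G\|=\sum_{(i,j)\in G}q_j$. The choice of $d$ gives
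$$\|G\|=\sum_{d'\ge1}\alpha_{d'}\le(1+\log n)\,d\alpha.$$
The set $H$ chosen in step 2 has $\|H\|=d\alpha$. At most $Dd/4$ copies are cut or set aside. The unresolved pairs therefore satisfy $\sum m_j\le Dd/2$, and hence $\sum q_j\le d\alpha/2$.

Thus each iteration removes at least a fraction $1/(2+2\log n)$ of $\|G\|$. Since $p/D\le\|G\|\le n$ while $G$ is nonempty, there are $O(\log^2T)$ iterations. Each has $O(\Lambda)$ batches of length $L=\tilde O(r^5D/(p\omega)^2)$.

**Errors.** Fix a flow $x$, and recall that $p=\varepsilon/\Delta$. A pair with error above $\omega$ belongs to one of the following sets.

- The pairs excluded in step 1. Rare types have mass at most $p$. By Lemma 4(c), $\langle x,g(\hat\beta)\rangle\le R(x)$, so the pairs with gap above $\Delta$ have $x$-mass at most $R(x)/\Delta$.
- The pairs deleted in step 2. Their $x$-mass is at most $\alpha<p$ per iteration.
- The pairs deleted in step 3. By Lemma 5, their $x$-mass is at most $(\varepsilon+R(x))/\Delta$ per iteration.
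- The resolved pairs with a wrong median. Such a pair has wrong estimates, on edges not set aside, in at least $m_j/4$ columns of its type. Theorem 2 allows at most $pD/4$ such columns. The types concerned thus have mass at most $\sum m_j/D\le p$ per iteration.

Summing over the iterations proves the lemma. ∎

### D.4 Proof of Theorem 3

Regret never exceeds $T\cdot\mathrm{OPT}$. We may therefore assume that $T>T_2$, that $T\ge r^5D$, and that $T$ exceeds a constant depending on $l$. Because $L_\varepsilon\ge\varepsilon^{-2}$, every epoch that starts has $\varepsilon\ge T^{-1/2}$. So there are $O(\log T)$ epochs, $\bar a=O(\log T)$, and every call to Scan has $p,\omega\ge1/T$.

Write $\mathrm{Loss}(\pi)=\mathrm{OPT}-F(u(\pi))$. Call a model *$\varepsilon$-accurate* if

- (A1) $|F(u(\pi))-\hat F(q\pi)|\le(\mathrm{Loss}(\pi)+\varepsilon)/4$ for all $\pi$;
- (A2) $\|q-s\|_1\le l\varepsilon/100$, and $q_j\le2s_j$ whenever $q_j\ge\varepsilon/(2\Gamma D)$.

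Apply (A1) to $\pi$ and to the maximizers of the true and estimated objectives. This gives
$$R(q\pi)\le2(\mathrm{Loss}(\pi)+\varepsilon),\qquad \mathrm{Loss}(\pi)\le2(R(q\pi)+\varepsilon).\tag{6}$$

**Every epoch starts with an $\varepsilon$-accurate model.** The distribution $q$ comes from $L_\varepsilon$ samples, so $\mathbb E\|q-s\|_1\le\sqrt{m/L_\varepsilon}$. McDiarmid's inequality and Chernoff bounds give (A2), except with probability $T^{-2}$. Initially (A1) holds because both values lie in $[0,2/l]$ and $\varepsilon=8/l$.

Suppose that $(W,q)$ is $\varepsilon$-accurate. Every call in the epoch has $p\ge\varepsilon/(2\Gamma)$, so Lemma 1 applies. Let $E_a=\{e:|\hat V^a_e-v_e|>\omega_a\}$. We claim that
$$|W'_e-v_e|\le2\omega_0+4\sum_a\omega_a\mathbf 1[e\in E_a].$$
If $e$ lies in no $E_a$, then $W'_e$ and $v_e$ both lie in the interval of index $0$. Otherwise let $a$ be the largest index with $e\in E_a$. If $a<\bar a$, both lie in the interval of index $a+1$, which has length $4\omega_a$. If $a=\bar a$, the claim follows from $\omega_{\bar a}\ge1$.

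In every call, $\omega_a/\Delta=1/\Gamma$. By Lemma 1 and the choice of $\Gamma$, every flow satisfies
$$\sum_ex_e|W'_e-v_e|\le\frac{O(\log^3T)}\Gamma(\varepsilon+R(x))\le\frac l{100}(\varepsilon+R(x)).$$
Let $\hat F'$ be the estimated welfare of $(W',q')$. The Lipschitz property of $F$, together with (A2) and (6), gives
$$\begin{aligned}|F(u(\pi))-\hat F'(q'\pi)|&\le\frac2l\Big(\|s-q\|_1+\sum_e(q\pi)_e|W'_e-v_e|+\|q-q'\|_1\Big)\\&\le\frac{6\varepsilon+2\,\mathrm{Loss}(\pi)}{50}\le\frac{\mathrm{Loss}(\pi)+\varepsilon/2}4.\end{aligned}$$
This is (A1) for the next epoch.

**Regret for $F$.** By Lemma 1 and (6), every policy played in an epoch has loss $O(\varepsilon)$. Since $p\omega=\varepsilon/\Gamma$, the epoch lasts $\tilde O(r^5D/\varepsilon^2)$ rounds. These bounds grow geometrically, so the policy $\pi_t$ of round $t$ has loss $\tilde O(\sqrt{r^5D/t})$. The same bound covers the initial uniform rounds. Hence
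$$\sum_{t\le T_1}\mathrm{Loss}(\pi_t)=\tilde O(r^{5/2}\sqrt{DT}).$$

Let $U=U(T_1)$. Azuma's inequality and a union bound over the $2^n$ sign vectors give $\|U-\sum_tu(\pi_t)\|_1=\tilde O(\sqrt{nT})$, except with probability $T^{-2}$. The function $F$ is superadditive and Lipschitz. By Lemma 4(b) and the choice of $\xi$,
$$F(U)\ge T_1\mathrm{OPT}-\xi,\qquad\langle\beta^*,U\rangle\le T_1\mathrm{OPT}+\xi.\tag{7}$$

**Regret for $f$.** Take any $\beta\in\mathcal M_0$, and let $\zeta=1/(2\|\beta\|_\infty)\le1/2$. Then $(1-\zeta)\beta^*+\zeta\beta\in\mathcal M$, so (7) gives
$$T_1\mathrm{OPT}-\xi\le(1-\zeta)(T_1\mathrm{OPT}+\xi)+\zeta\langle\beta,U\rangle.$$
Rearranging,
$$\langle\beta,U\rangle+4\xi\|\beta\|_\infty\ge T_1\mathrm{OPT}.$$
The left side is the maximum of $\langle\beta,\cdot\rangle$ over $\{U+w:\ w\ge0,\ \|w\|_1\le4\xi\}$. By Lemma 4(a), the vector $w$ chosen in step 3 of LRD satisfies $f(U+w)\ge T_1\mathrm{OPT}$.

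That step needs at most $T_2$ items, and it gives agent $i$ expected utility at least $2w_i+\Lambda$. By Chernoff bounds, every agent gains at least $w_i$, except with probability $T^{-2}$. Monotonicity of $f$ then yields
$$\mathrm{Regret}(T)\le T_2\cdot\mathrm{OPT}=\mathrm{OPT}\cdot\tilde O\big(r^{5/2}\sqrt{(n+m)T}\big).$$
We have excluded $O(\log^2T)$ events, each of probability at most $T^{-2}$, so the total failure probability is at most $1/T$. Failure adds at most $\mathrm{OPT}$ to the expected regret. ∎
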